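# Encoding histories in A-Prolog without unrolling the laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balduccini and Gelfond proved that the models of a recorded history in the action language $\mathcal{AL}$ are defined by the answer sets of a logic program. For $n$ steps, $N$ fluents and actions, and laws of total length $m$, their ground program has size $\Theta(n(N+m))$. We prove the same correspondence for smaller programs. If every law has length at most a constant $w$, so that $m$ may be of order $N^w$, and $n$ is at least a suitable power of $N$, then a tight normal program of size $O(nN^{\lceil w/2\rceil+\varepsilon})$ suffices. If one disjunctive rule is allowed, size $O(nN+m)$ suffices for every action description, and this is optimal in the worst case. With one disjunctive rule we also give a compressed representation of the models in which few things happen. All three constructions extend to the computation of candidate diagnoses.

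## 1 Introduction

This paper concerns the size of the logic programs which a diagnostic agent has to solve. We work in the setting of Balduccini and Gelfond (2003), where the agent knows

1. an action description $SD$ of the language $\mathcal{AL}$, which defines a transition diagram, and
2. a recorded history $\Gamma$ of the first $n$ steps of the system.

The paths of the diagram which fit $\Gamma$ are its *models*. The main theorem of that paper (its Theorem 1) says that, when $\Gamma$ fixes the initial state, the models are exactly the sequences defined by the answer sets of a program $\alpha(SD,\Gamma)$. A corollary removes the assumption by adding awareness axioms. The diagnostic algorithms of the paper rest on this correspondence.

The ground program contains a copy of every law for every step. If there are $N$ fluents and elementary actions, and the laws have total length $m$, its size is $\Theta(n(N+m))$. Yet the laws are the same at all steps, and a path can be written with $O(nN)$ bits.

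**Example 1.** A plant has $d$ components. The agent can start a component, and an exogenous action can break it:
$$causes(start(c),on(c),[\,]),\qquad causes(brk(c),ab(c),[\,]),\qquad caused(\neg on(c),[ab(c)]).$$
Some pairs of components are interlocked, and between some pairs a fault spreads:
$$caused(\neg on(c'),[on(c)]),\qquad caused(ab(c'),[ab(c)]).$$
The two relations are arbitrary and may have cycles. Here $N=4d$, and the ground program can have size $\Theta(nd^2)$.

We strengthen the theorem of Balduccini and Gelfond in the following ways.

* Suppose that the laws have length at most a constant $w$, and that $n$ is at least a power of $N$ depending on $w$ and $\varepsilon$. We reduce the worst-case size per step from $N^w$ to $N^{\lceil w/2\rceil+\varepsilon}$. The program is normal and tight, so the bound also holds for propositional formulas. In Example 1 it is $O(nd^{1+\varepsilon})$.
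* With a single disjunctive rule we obtain size $O(nN+m)$ for all descriptions and all $n$, with one answer set for each model.
* We show that this bound is optimal in the worst case, and that repeating a one-step encoding, however it is designed, can require size $\Omega(nm)$.
* Consider only the models with at most $K$ action occurrences and fluent changes, and let answer sets hold them in compressed form. With one disjunctive rule, the term $nN$ can then be replaced by $K\log(2nN/K)+n+|\Gamma|+N\log^3N$.

These results concern size. We make no claim about the running time of solvers, and the first result has the large constants of fast matrix multiplication.

Sections 2 and 3 fix the definitions. Section 4 states the results on models, and Section 5 those on diagnoses. Sections 6 and 7 discuss earlier work and open questions. The last two sections contain the auxiliary lemmas and the proofs.

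## 2 Modeling the domain

Let $F$ be a finite set of fluents and $A$ a finite set of elementary actions, with a subset $A_e$ of exogenous actions. We put $N=|F|+|A|$ and assume $N\ge2$. The complement of a fluent literal $l$ is $\bar l$. An *action description* $SD$ is a set of laws of the forms
$$causes(e,l,P),\qquad caused(l,P),\qquad impossible\_if(e,P),$$
where $e\in A$, $l$ is a literal and $P$ is a set of literals. They are called dynamic laws, static laws and executability conditions. Their *lengths* are $|P|+2$, $|P|+1$ and $|P|+1$. The sum of the lengths is $m$, and the largest length is the *width* of $SD$. For a fixed width $w$ we have $m=O(N^w)$.

Let $Cn(S)$ be the least set of literals which contains $S$ and is closed under the static laws. A *state* is a complete and consistent set of literals closed under these laws. For $a\subseteq A$, let $E(a,\sigma)$ consist of the literals $l$ such that $SD$ contains $causes(e,l,P)$ with $e\in a$ and $P\subseteq\sigma$. For states $\sigma$ and $\sigma'$, the triple $\langle\sigma,a,\sigma'\rangle$ is a *transition* if no executability condition has $e\in a$ and $P\subseteq\sigma$, and
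$$\sigma'=Cn\bigl(E(a,\sigma)\cup(\sigma\cap\sigma')\bigr).$$

Fix $n\ge1$. By a *sequence* we mean $M=\langle\sigma_0,a_0,\dots,a_{n-1},\sigma_n\rangle$, where the $\sigma_t$ are complete and consistent and $a_t\subseteq A$. Its *step* $t$ is $\langle\sigma_t,a_t,\sigma_{t+1}\rangle$. It is a *path* if all its steps are transitions.

A *history* $\Gamma$ is a set of facts $obs(l,t)$, $0\le t\le n$, and $hpd(e,t)$, $0\le t<n$. Write $\Gamma(t)=\{e: hpd(e,t)\in\Gamma\}$. A *model* of $\Gamma$ is a path such that $a_t=\Gamma(t)$ for all $t$, and $l\in\sigma_t$ whenever $obs(l,t)\in\Gamma$.

## 3 Basic definitions

Programs are ground and consist of rules
$$p_1\ or\ \dots\ or\ p_i\leftarrow q_1,\dots,q_j,\ not\ r_1,\dots,not\ r_k .$$
A set $X$ of atoms is an answer set if it is a minimal model of the reduct relative to $X$. A program is *normal* if $i\le1$ in every rule. It is *tight* if its positive dependency graph is acyclic. Its *size* is the number of occurrences of atoms in it. Logarithms are binary.

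A set $X$ *defines* the sequence $M$ if $\sigma_t=\{l:h(l,t)\in X\}$ and $a_t=\{e:o(e,t)\in X\}$ for all $t$.

**Definition 1.** A program $\mathcal P$ is an *$n$-step encoding* of $SD$ if, for every history $\Gamma$, each answer set of $\mathcal P\cup\Gamma$ defines a model of $\Gamma$ and each model is so defined.

Notice that $\mathcal P$ does not depend on $\Gamma$. The theorem of Balduccini and Gelfond, with its corollary, gives a normal $n$-step encoding. After the usual simplifications of a grounder its size is $\Theta(n(N+m))$.

It will be convenient to describe a step $\langle\sigma,a,\sigma'\rangle$ by *signals*. The signal $was(l)$ is true if $l\in\sigma$, $now(l)$ if $l\in\sigma'$, $did(e)$ if $e\in a$, and $idle(e)$ if $e\notin a$. There are at most $4N$ signals, and each signal $s$ has a complementary signal $\bar s$. We write $was(P)$ for $\{was(p):p\in P\}$, and similarly for other predicates.

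**Definition 2.** The *violation* $V(r)$ of a law $r$ is the following set of signals:
$$\begin{aligned}
V(causes(e,l,P))&=\{did(e),now(\bar l)\}\cup was(P),\\
V(caused(l,P))&=\{now(\bar l)\}\cup now(P),\\
V(impossible\_if(e,P))&=\{did(e)\}\cup was(P).
\end{aligned}$$
A step is *lawful* if every $V(r)$ contains a false signal. It is *founded* if
$$\sigma'\subseteq Cn\bigl(E(a,\sigma)\cup(\sigma\cap\sigma')\bigr).$$

## 4 Computing the models of a history

Our encodings begin with a program $G$ which generates sequences:
$$\begin{array}{ll}
h(l,t)\leftarrow not\ h(\bar l,t) & (0\le t\le n),\\
o(e,t)\leftarrow hpd(e,t) & (0\le t<n),\\
\leftarrow obs(l,t),\ not\ h(l,t) & (0\le t\le n),\\
\leftarrow h(P,0),\ h(\bar l,0) & \text{for each law } caused(l,P).
\end{array}$$
Its size is $O(nN+m)$. What remains is to test that every step is lawful and founded.

### 4.1 Programs without disjunction

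The first encoding tests many steps together. A matrix product finds all sets of at most $w$ signals that are true at some step, after which each law needs to be examined only once. Foundedness involves at most one law per fluent at each step. These laws are guessed and looked up in a shared table.

**Theorem 1.** *Fix an integer $w\ge2$, put $k=\lfloor w/2\rfloor$, and fix a rational $\beta\ge k/2$ and $\varepsilon>0$. Every action description of width at most $w$ has, for every $n$, a tight normal $n$-step encoding of size*
$$O\!\left((n+N^{\beta})\,N^{\lceil w/2\rceil+k^2/(4\beta)+\varepsilon}\right).$$
*It can be constructed in polynomial time.*

**Corollary 1.** *Fix $w\ge2$ and a rational $\varepsilon\in(0,1]$, and put $k=\lfloor w/2\rfloor$. Descriptions of width at most $w$ have tight normal $n$-step encodings of size*

1. $O(N^{w+\varepsilon})$ *if* $n\le N^{k/2}$;
2. $O(nN^{\lceil w/2\rceil+\varepsilon})$ *if* $n\ge N^{k^2/(2\varepsilon)}$.

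For the first part take $\beta=k/2$. For the second take $\beta=k^2/(2\varepsilon)$ and apply the theorem with $\varepsilon/2$.

The answer sets of a tight program are the models of its completion (Fages 1994), so these bounds also hold for CNF formulas with auxiliary variables. In this encoding several answer sets may define the same model.

### 4.2 Programs with one disjunctive rule

The second encoding tests a single step, chosen by a disjunction. Minimality of answer sets then forces the test to succeed for every choice. Let $T$ be the following program, in which signals are used as atoms.
$$\begin{array}{rll}
1.& der(l)\leftarrow was(l),now(l) & \text{for each literal } l,\\
2.& der(l)\leftarrow did(e),was(P) & \text{for each law } causes(e,l,P),\\
3.& der(l)\leftarrow der(P) & \text{for each law } caused(l,P),\\
4.& fine(f)\leftarrow now(l),der(l) & \text{for } f\in F,\ l\in\{f,\neg f\},\\
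5.& sat(r)\leftarrow \bar s & \text{for } r\in SD,\ s\in V(r),\\
6.& ok\leftarrow good,\ sat(SD),\ fine(F), &\\
7.& sel(0)\ or\ \dots\ or\ sel(n-1), &\\
8.& sel(t)\leftarrow ok & \text{for } 0\le t<n,\\
9.& \leftarrow not\ ok. &
\end{array}$$
The chosen step is copied into the signals by a program $L_0$. It consists of the fact $good$ and, for $0\le t<n$, the rules
$$\begin{array}{ll}
was(l)\leftarrow sel(t),h(l,t), & now(l)\leftarrow sel(t),h(l,t+1),\\
did(e)\leftarrow sel(t),o(e,t), & idle(e)\leftarrow sel(t),not\ o(e,t).
\end{array}$$

**Theorem 2.** *For every action description and every $n$, the program $G\cup L_0\cup T$ is an $n$-step encoding of size $O(nN+m)$. Each model of a history is defined by exactly one answer set.*

Rule 7 does not take the problem out of NP. The minimal models of a reduct are among the least models of $n$ definite programs, so an answer set can be checked in polynomial time.

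### 4.3 Lower bounds

**Theorem 3.** *Fix $w\ge2$ and $0<\gamma<1$, and let $N$ be sufficiently large.*

1. *For every integer $\mu$ with $1\le\mu\le N^{w-\gamma}$ there is a description with $\mu$ laws, each of length $w$, all of whose $n$-step encodings have size $\Omega(nN+m)$, for every $n$.*
2. *There is a description of width $w$ all of whose $n$-step encodings have size $\Omega(nN+N^w/\log N)$, for every $n$.*

*This holds even if disjunction is unrestricted and correctness is required only for histories which fix the initial state.*

Thus Theorem 2 is optimal in the worst case. The exponent in Corollary 1(1) is optimal up to $\varepsilon$, and so is the exponent in Corollary 1(2) for $w=2$.

The case $n=1$ shows that better translations of a single step cannot give our results. A program which spends a separate one-step encoding on each step has size $\Omega(nm)$ for the descriptions of part 1, and $\Omega(nN^w/\log N)$ for that of part 2. Theorem 1, with $\beta=k/2$ and small $\varepsilon$, is polynomially below the latter bound as soon as $n$ is at least a fixed positive power of $N$.

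## 5 Computing candidate diagnoses

A symptom consists of a consistent history up to a moment $n_0$, together with further observations up to a moment $n$ which make it inconsistent. Let $\Gamma$ be their union. A *candidate diagnosis* is a pair $\langle E,\Delta\rangle$, where $E$ is a set of unrecorded facts $hpd(e,t)$ with $e\in A_e$ and $t<n_0$, and $\Delta=\{c:ab(c)\in\sigma_n\}$ for some model of $\Gamma\cup E$.

**Definition 3.** Let $0\le n_0\le n$. A sequence *agrees* with a history $\Gamma$ if

* $l\in\sigma_t$ whenever $obs(l,t)\in\Gamma$;
* $\Gamma(t)\subseteq a_t\subseteq\Gamma(t)\cup A_e$ for $t<n_0$, and $a_t=\Gamma(t)$ for $t\ge n_0$.

A path which agrees with $\Gamma$ is an *$n_0$-model* of $\Gamma$.

The $0$-models are the ordinary models. The candidate diagnoses are obtained from the $n_0$-models by reading off the unrecorded occurrences and the components which are faulty at time $n$.

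Following Balduccini and Gelfond, let $DM$ consist of the rules $o(e,t)\leftarrow not\ o'(e,t)$ and $o'(e,t)\leftarrow not\ o(e,t)$, for $e\in A_e$ and $t<n_0$.

**Corollary 2.** *Let $\mathcal P$ be the encoding of Theorem 1 or of Theorem 2. The answer sets of $\mathcal P\cup\Gamma\cup DM$ define exactly the $n_0$-models of $\Gamma$. Hence, for a symptom, they determine exactly its candidate diagnoses.*

The term $nN$ cannot be avoided while answer sets list every fluent at every moment. In a large device, however, most fluents keep their values at most steps. An *event* of a sequence is a pair $(x,t)$ such that $x\in a_t$, or $x$ is a fluent with different values in $\sigma_t$ and $\sigma_{t+1}$. A sequence is determined by $\sigma_0$ and its events.

**Theorem 4.** *Given any $SD$, $\Gamma$, $n_0$ and an integer $K$ with $1\le K\le nN$, one can construct in polynomial time a program with one disjunctive rule and of size*
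$$O\!\left(K\log\frac{2nN}{K}+n+m+|\Gamma|+N\log^3N\right)$$
*whose answer sets are in one-to-one correspondence with the $n_0$-models of $\Gamma$ having at most $K$ events. The path is computable from the answer set in polynomial time. For $n_0=n$, the first term is necessary in the worst case for any program with such a correspondence.*

Unlike Theorems 1 and 2, this can improve on $\alpha(SD,\Gamma)$ even when $m=O(N)$.

**Example 2.** In Example 1, Theorem 2 gives size $O(nd+d^2)$. Suppose that the agent records $O(n+d)$ facts and considers only explanations with $O(n)$ events. Then Theorem 4 gives size $O(n\log d+d^2)$.

## 6 Related work

The theorem we improve is close to an earlier result of Turner (1997). Later translations of action languages are surveyed by Son et al. (2023). Those known to us instantiate the laws at every step.

There is much work on making a single step smaller. Rintanen (2006) compresses binary constraints by cliques and bicliques. Krapivin, Przybocki and Subercaseaux (2026) encode any $w$-CNF formula on $N$ variables with $N^w/2^{\Omega(\sqrt{\log N})}$ clauses of unbounded width. For long histories, Theorem 1 uses polynomially fewer clauses than $n$ copies of such an encoding would under this bound. It says nothing about their open problem for a single copy. They also use counting arguments of the kind behind Theorem 3, and prove a mass production result for truth tables. Saving by treating many inputs together goes back to Uhlig (1974).

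The closest predecessor of Theorem 2 is the quantified Boolean formula of Katz, Hanna and Dershowitz (2005), which stores all the states of a path but only one copy of the transition relation. Theorem 2 adapts that idea by the saturation method of Eiter and Gottlob (1995). Besin, Hecher and Woltran (2022) also use saturation to reduce grounding. What we add is that the fixpoint of $\mathcal{AL}$ can be computed inside the saturated part, so that one disjunction suffices and no ranks are needed. Theorem 4 goes further by not storing all the states. Iterated squaring, also discussed by Katz et al., gives shorter formulas for reachability, but it needs a growing number of quantifier alternations and does not exhibit the path.

The tools in Theorem 1 are known. Matrix products were used to detect small patterns by Itai and Rodeh (1978) and by Nešetřil and Poljak (1985). Binary ranks certify derivations in Janhunen (2006). Checking guessed table entries by sorting is familiar from Gurevich and Shelah (1989) and Robson (1991). Our explicit exponents come from the rectangular bounds of Uznański (2026), which extend the bound $\omega\le9/4$ of OpenAI (2026).

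## 7 Conclusions and further work

The correspondence between histories and answer sets does not require a copy of the laws at each step. We have shown that

* for bounded width and long histories, tight programs reduce the worst-case exponent per step from $w$ to $\lceil w/2\rceil+\varepsilon$;
* one disjunctive rule gives the optimal worst-case size $\Theta(nN+m)$;
* with that rule, models with few events can be represented without paying for inertia at each step.

We do not know whether normal programs can reach size $O(nN+m)$. In particular, Theorem 1 gives no gain when $m\le N^{\lceil w/2\rceil}$. For bounded width, the difficulty lies in testing lawfulness, which is an instance of the orthogonal vectors problem. It also remains to evaluate the simple program of Theorem 2 experimentally.

## 8 Properties of logic programs and circuits

We use the Splitting Set Theorem (Lifschitz and Turner 1994) in the following form. Suppose that no head atom of $U$ occurs in $B$. Then the answer sets of $B\cup U$ are the sets $X\cup Y$, where $X$ is an answer set of $B$, and $Y$ is an answer set of the program obtained from $U$ by evaluating the atoms of $B$ according to $X$.

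Circuits have constants, NOT gates, and binary AND and OR gates. Their size includes the inputs.

**Lemma 1.** *Let $C(x,y)$ be a circuit whose inputs $x$ are atoms. There is a tight normal program of size $O(|C|)$, with new head atoms, which after evaluation of $x$ has an answer set iff $C(x,y)=1$ for some $y$.*

*Proof.* For each bit of $y$ take $y_i\leftarrow not\ y_i'$ and $y_i'\leftarrow not\ y_i$. Represent an AND gate by $g\leftarrow u,v$, an OR gate by $g\leftarrow u$ and $g\leftarrow v$, a NOT gate by $g\leftarrow not\ u$, and the constant 1 by a fact. Each choice of $y$ gives one answer set, which contains the true gates. Add $\leftarrow not\ g$ for the output gate $g$. ∎

**Lemma 2.** *Suppose that two lists contain $s\ge2$ words in all, each of $\ell$ bits. A circuit of size $O(s\ell\log^2s)$ decides whether every word of the first list occurs in the second.*

*Proof.* Append a least significant bit, equal to 1 in the first list and to 0 in the second. Sort all the words by the network of Batcher (1968), which has $O(s\log^2s)$ comparators, each of size $O(\ell)$. Accept iff every word ending in 1 is immediately preceded by a word equal to it apart from the last bit. This says that each group of equal words begins with a word from the second list. ∎

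Let $\omega(1,\kappa,1)$ be the exponent, over $\mathbb C$, of multiplying a $q\times\lceil q^\kappa\rceil$ matrix by a $\lceil q^\kappa\rceil\times q$ matrix. We use the bound
$$\omega(1,\kappa,1)\le 1+\kappa+\frac1{4\kappa}\qquad(\kappa\ge 1/2)\tag{1}$$
of Uznański (2026); see also Li (2026). The older theorem of Lotti and Romani (1983), that $\omega(1,\kappa,1)-\kappa\to1$ as $\kappa\to\infty$, would give Corollary 1(2) by the same proof, with a different power of $N$ as the threshold.

**Lemma 3.** *Fix $\kappa\ge1/2$ and $\delta>0$, and put $\tau=1+\kappa+1/(4\kappa)$. For each $Q$ there is a circuit of size $O(Q^{\tau+\delta})$ which finds the nonzero entries of $XY$, for zero-one matrices $X$ and $Y$ of shapes $Q\times\lceil Q^\kappa\rceil$ and $\lceil Q^\kappa\rceil\times Q$.*

*Proof.* By (1) and the standard description of exponents by tensor rank, there are $q\ge2$, $p=\lceil q^\kappa\rceil$ and a bilinear scheme for the shapes $q\times p$ and $p\times q$ with $r\le q^{\tau+\delta/2}$ products. As for any such scheme, $r\ge\max(q^2,pq)$.

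The coefficients solve a system of polynomial equations over $\mathbb Z$. By the Nullstellensatz they may be chosen in a number field $\mathbb Q(\theta)$, with $\theta$ an algebraic integer. Clearing denominators gives a scheme over $\mathbb Z[\theta]$ which computes $D$ times the product, for a fixed integer $D>0$. We store elements of $\mathbb Z[\theta]$ as integer vectors of fixed length.

Let $j$ be least with $q^j\ge Q$. Then $p^j\ge\lceil Q^\kappa\rceil$. Pad the matrices with zeros and apply the scheme recursively to depth $j$. This computes $D^jXY$ with $O(jr^j)$ ring operations. Each level applies fixed linear maps, and variable quantities are multiplied only at the bottom. Hence all integers have $O(j)$ bits, and each operation takes $O(j^2)$ gates. The total, including the tests for zero, is $O(j^3r^j)=O(Q^{\tau+\delta})$. ∎

The last lemma describes the program $T$ of Section 4.2.

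**Lemma 4.** *Let $L$ be a definite program which does not mention $der$, $fine$, $sat$ or $ok$, and has no atom $sel(t)$ in a head. Suppose that, for each $t<n$, the signals in the least model $I_t$ of $L\cup\{sel(t)\}$ are exactly the true signals of some step $\pi_t$. If for every $t$ we have $good\in I_t$ and $\pi_t$ is lawful and founded, then $L\cup T$ has exactly one answer set. Otherwise it has none.*

*Proof.* Let $D$ consist of $L$ and rules 1–6. Let $S_t$ be the least model of $D\cup\{sel(t)\}$, and $S^*$ that of $D\cup\{sel(0),\dots,sel(n-1)\}$. Clearly $S_t\subseteq S^*$.

Write $\pi_t=\langle\sigma,a,\sigma'\rangle$. By rules 1–3, $der(l)\in S_t$ iff $l\in Cn(E(a,\sigma)\cup(\sigma\cap\sigma'))$. So $S_t$ contains all atoms $fine(f)$ iff $\pi_t$ is founded. It contains all atoms $sat(r)$ iff $\pi_t$ is lawful. The condition of the lemma therefore says that $ok\in S_t$ for every $t$.

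The answer sets of $L\cup T$ are those minimal models of $D$ and rules 7–8 which contain $ok$. The set $S^*$ is a model of these rules. By rule 7 every model contains some $S_t$. By rule 8 every model containing $ok$ contains $S^*$.

If $ok\in S_t$ for all $t$, then every model contains $S^*$, and $S^*$ is the only answer set. If $ok\notin S_t$ for some $t$, then $S_t$ is itself a model. It is properly contained in every model which contains $ok$, so there is no answer set. ∎

## 9 Proofs of the theorems

We begin with two observations.

**Lemma 5.** *A sequence is a path iff $\sigma_0$ is a state and every step is lawful and founded.*

*Proof.* Consider a step $\langle\sigma,a,\sigma'\rangle$. Since $\sigma'$ is complete and consistent, lawfulness says exactly that $E(a,\sigma)\subseteq\sigma'$, that $\sigma'$ is a state, and that no executability condition applies. Thus a transition is lawful, and it is obviously founded.

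Conversely, lawfulness gives $Cn(E(a,\sigma)\cup(\sigma\cap\sigma'))\subseteq\sigma'$, and foundedness gives the reverse inclusion. So a lawful and founded step from a state is a transition to a state. The claim follows by induction on $t$. ∎

**Lemma 6.** *The answer sets of $G\cup\Gamma\cup DM$ define exactly the sequences which start in a state and agree with $\Gamma$. Each such sequence is defined once.*

*Proof.* The first rules of $G$ choose one of $h(f,t)$ and $h(\neg f,t)$, independently for all $f$ and $t$. The atom $o(e,t)$ is true if $hpd(e,t)\in\Gamma$. Otherwise it is chosen freely when $e\in A_e$ and $t<n_0$, and is false in the remaining cases. These choices determine the answer set. The constraints of $G$ enforce the observations and the closure of $\sigma_0$. ∎

We prove Theorems 1 and 2 with $DM$ present, which also establishes Corollary 2. For $n_0=0$ the program $DM$ is empty.

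### 9.1 Proof of Theorem 1

Divide the steps into $\lceil n/b\rceil$ batches of at most $b=\lceil N^\beta\rceil$ steps, and put
$$S=N^{\beta+\lceil w/2\rceil+k^2/(4\beta)+\varepsilon}.$$
Since $\beta+k^2/(4\beta)\ge k$, we have $S\ge N^{w+\varepsilon}$. For each batch we build circuits of size $O(S)$, first for lawfulness and then for foundedness. Their inputs are the atoms $h$ and $o$ of the batch, which give the values of all signals. Steps are numbered within the batch.

**Step 1: lawfulness.** Let $\mathcal I$ consist of all sets of at most $w-k$ signals, and $\mathcal J$ of all sets of at most $k$ signals. Put $X[I,t]=1$ if all signals of $I\in\mathcal I$ are true at step $t$, and $X[I,t]=0$ otherwise. Define $Y[t,J]$ in the same way for $J\in\mathcal J$. These matrices take $O(bN^{w-k})=O(S)$ gates.

The entry $(XY)[I,J]$ counts the steps at which all signals of $I\cup J$ are true. Since $|V(r)|\le w$, we can write $V(r)=I_r\cup J_r$ with $I_r\in\mathcal I$ and $J_r\in\mathcal J$. All steps of the batch are lawful iff
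$$(XY)[I_r,J_r]=0\quad\text{for every law } r.$$

Let $Q=\max(|\mathcal J|,N^k)=\Theta(N^k)$ and $\kappa=\beta/k$. Then $\kappa\ge1/2$ and $b\le\lceil Q^\kappa\rceil$. Cut $X$ into $O(N^{w-2k})$ matrices with at most $Q$ rows, pad with zeros, and apply Lemma 3 to each with $\delta=\varepsilon/k$. The cost is
$$O\!\left(N^{w-2k}\,N^{k+\beta+k^2/(4\beta)+\varepsilon}\right)=O(S).$$
The final test takes $O(m)=O(N^w)$ gates.

**Step 2: foundedness.** Let $H$ consist of the following pairs:

* $(l,\{was(l)\})$ for each literal $l$;
* $(l,\{did(e)\}\cup was(P))$ for each law $causes(e,l,P)$;
* $(l,now(P))$ for each law $caused(l,P)$.

A *ranking* of a step $\langle\sigma,a,\sigma'\rangle$ is a map $\rho$ from $\sigma'$ to the positive integers with the following property. For every $l\in\sigma'$ there is a pair $(l,B)\in H$ such that all signals of $B$ are true, and $\rho(p)<\rho(l)$ whenever $now(p)\in B$.

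A step with a ranking is founded. Indeed, a pair of the first kind puts $l$ in $\sigma\cap\sigma'$, and a pair of the second kind puts it in $E(a,\sigma)$. For the third kind, use induction on $\rho(l)$.

Conversely, a lawful and founded step satisfies $\sigma'=Cn(E(a,\sigma)\cup(\sigma\cap\sigma'))$. List the literals of $E(a,\sigma)\cup(\sigma\cap\sigma')$, and then add their consequences one at a time. The positions in this list form a ranking with values at most $N$.

We now check rankings for the whole batch. Introduce a signal $\top$ which is always true. Pad each $B$ with copies of $\top$, so that $H$ becomes a fixed table of $O(N+m)$ words $(l,s_1,\dots,s_w)$.

For every step $t$ and fluent $f$, guess a rank $\rho(t,f)$, names of signals $s_1,\dots,s_w$, and numbers $z_1,\dots,z_w$. Ranks and numbers have $\lceil\log(N+1)\rceil$ bits. Form a second table with one word $(t,s,v,z)$ for every step $t$ and signal $s$. Here $v$ is the value of $s$ at $t$. The number $z$ is $\rho(t,f)$ if $s$ is $now(f)$ or $now(\neg f)$, and 0 for all other signals.

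For all $t$ and $f$, with $l$ the literal of $f$ which holds after step $t$, test that

1. $(l,s_1,\dots,s_w)$ is in the first table;
2. $(t,s_i,1,z_i)$ is in the second table for every $i$;
3. $z_i<\rho(t,f)$ for every $i$.

Some guess passes these tests if every step has a ranking with values at most $N$. Any guess which passes gives a ranking of every step. There are $O(bN+m)$ words, each of $O(\log N)$ bits. By Lemma 2 the tests take $O((bN+m)\log^3N)=O(S)$ gates.

**Step 3: the program.** The conjunction of the two circuits accepts for some guess iff all steps of the batch are lawful and founded. Translate it by Lemma 1, using different new atoms for different batches, and add $G$. The result is tight and normal. By splitting and Lemmas 5 and 6, its answer sets with $\Gamma\cup DM$ define exactly the $n_0$-models of $\Gamma$.

Its size is $O(nN+m+(n/N^\beta+1)S)$, which is the stated bound. The bilinear scheme depends only on $w$, $\beta$ and $\varepsilon$, so the construction takes polynomial time. ∎

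### 9.2 Proof of Theorem 2

Split the program with $G\cup\Gamma\cup DM$ at the bottom, and fix an answer set of the bottom. By Lemma 6 it defines a sequence $M$ which starts in a state and agrees with $\Gamma$.

After evaluation of $h$ and $o$, the program $L_0$ is definite. It satisfies the hypothesis of Lemma 4, with $\pi_t$ equal to step $t$ of $M$, and it contains the fact $good$. By Lemmas 4 and 5, the top has one answer set if $M$ is a path, and none otherwise.

The sizes of $G$, $L_0$ and $T$ are $O(nN+m)$, $O(nN)$ and $O(n+N+m)$. ∎

### 9.3 Proof of Theorem 3

Take $\lceil N/2\rceil$ fluents and $\lfloor N/2\rfloor$ actions. Consider the laws $impossible\_if(e,P)$ in which $P$ consists of $w-1$ positive literals. There are $\Lambda=\Theta(N^w)$ of them, and we use descriptions made of these laws only.

A history which fixes the initial state and records no actions has a model. So an encoding must contain an atom $h(f,t)$ or $h(\neg f,t)$ for all $f$ and $t$, and its size is at least $nN/2$.

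For a law $r=impossible\_if(e,P)$, let $\Gamma_r$ record $hpd(e,0)$ and say that exactly the fluents of $P$ are true at time 0. This history has a model iff $r\notin SD$. Hence an encoding, for whichever $n$, determines $SD$. It still does so after any renaming of the atoms other than $obs(l,0)$ and $hpd(e,0)$. There are at most $2N$ atoms of these two forms.

Up to such renaming there are at most $(s+1)(6(s+2N))^s$ encodings of size at most $s$. Indeed, for each occurrence it suffices to give the atom, one of its three possible roles in a rule, and whether it begins a new rule. For $1\le s\le N^w$ this number is at most $N^{cs}$, where $c$ depends only on $w$.

For large $N$ there are $\binom{\Lambda}{\mu}\ge(\Lambda/\mu)^\mu\ge N^{\gamma\mu/2}$ descriptions with $\mu$ laws. Therefore all encodings of one of them have size $\Omega(\mu)=\Omega(m)$. Applying the same count to all $2^\Lambda$ descriptions gives $\Omega(N^w/\log N)$. Together with the bound $nN/2$, this proves both parts. ∎

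### 9.4 Proof of Theorem 4

We define a short code for sequences, show that it can be checked and read in small pieces, and apply Lemma 4.

**Step 1: the code.** Number the fluents and actions from 1 to $N$. Suppose that the events of a step have numbers $i_1<\dots<i_j$, and put $i_0=0$. The *row* of the step lists the gaps $i_1-i_0,\dots,i_j-i_{j-1}$ in binary without leading zeros. Each gap is followed by a comma, and the row ends with a semicolon.

A gap $g$ takes at most $\log g+2\le2g$ symbols, so a row has at most $2N+1$ symbols. All the gaps of a sequence sum to at most $nN$. By concavity of the logarithm, the rows of a sequence with $x\ge1$ events have total length at most $n+x\log(4nN/x)$. This expression increases for $x\le nN$. So, with at most $K$ events, the length is at most
$$\lambda=n+K\log(4nN/K).$$

Let $\ell=\lceil\log(nN+1)\rceil$ and $W=4N+2+\ell$. Cut the list of rows into *blocks*, each time taking as many whole rows as fit into $W$ symbols. Every block but the last is longer than $W-(2N+1)\ge W/2$. Thus there are at most
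$$B=\min\bigl(n,\lfloor2\lambda/W\rfloor+1\bigr)$$
blocks, which we number from 0.

The *code* of the sequence consists of records $R_j=(t_j,k_j,\tau_j,u_j)$ for $0\le j\le B$. Here $u_j$ is block $j$ padded with blanks to length $W$, and is entirely blank if there is no such block. The $\ell$-bit numbers $t_j$ and $k_j$ count the rows and events in the earlier blocks, and $\tau_j=\sigma_{t_j}$. The code has $O((B+1)W)=O(\lambda+W)$ bits.

**Step 2: local conditions.** Consider the following conditions on a list of records.

* $(C)$: $t_0=k_0=0$, $t_B=n$, $k_B\le K$, and $u_B$ is blank.
* $(C_j)$, for $j<B$:
  * $u_j$ consists of well-formed rows followed by blanks;
  * it has $t_{j+1}-t_j$ rows and $k_{j+1}-k_j$ events;
  * its fluent changes turn $\tau_j$ into $\tau_{j+1}$;
  * if $t_{j+1}<n$, then $u_{j+1}$ begins with a row longer than the number of blanks in $u_j$.

The code of a sequence with at most $K$ events satisfies them. Conversely, suppose that they hold. The blocks contain $n$ rows and at most $K$ events, and together with $\tau_0$ they determine a sequence. By induction on $j$, the values $t_j$, $k_j$ and $\tau_j$ are correct for this sequence. The last clause of $(C_j)$ says that $u_j$ contains as many of the remaining rows as fit. So the list is the code of the sequence.

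**Step 3: a circuit for one step.** We construct a circuit whose inputs are a list $x$ of records and a binary number $s<n$. It outputs bit vectors for a step $\langle\sigma,a,\sigma'\rangle$, and a bit $good$ which is the conjunction of all the tests below.

1. It computes the bits $[s=t]$ for $t<n$ by a decoder with $O(n)$ gates.
2. It tests $(C)$ and the closure of $\tau_0$ under the static laws, with $O(W+m)$ gates.
3. If $s<B$, it selects $R_s$ and $R_{s+1}$ and tests $(C_s)$.
4. It forms the bitwise OR of the records $R_j$, $j<B$, with $t_j\le s<t_{j+1}$. When $x$ is a code there is exactly one such record. The circuit applies the first $s-t_j$ rows of $u_j$ to $\tau_j$ to obtain $\sigma$, and uses the next row to obtain $a$ and $\sigma'$. On malformed input the output bits are arbitrary.
5. It tests agreement with $\Gamma$ at step $s$. The OR of the bits $[s=t]$ over the facts $hpd(e,t)$ tells whether $e\in\Gamma(s)$, and this is compared with $a$ as in Definition 3. For $obs(l,t)\in\Gamma$ with $t<n$, it tests that $s=t$ implies $l\in\sigma$. For $t=n$, it tests that $s=n-1$ implies $l\in\sigma'$. This takes $O(n+N+|\Gamma|)$ gates.

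The selections in items 3 and 4 take $O(BW)$ gates. The rest of those two items works on $O(W)$ bits, and a multitape Turing machine can do it in time $O(W\log^2W)$. The machine converts gaps into positions by running sums and merge-sorts the at most $W$ relevant positions, each of $O(\log W)$ bits. It then flips the fluents which occur an odd number of times.

A multitape machine running in time $z$ has circuits of size $O(z\log z)$ (Pippenger and Fischer 1979). So this part takes $O(W\log^3W)$ gates, which is $O(N\log^3N+n)$ because $W=O(N+\log n)$. The whole circuit therefore has size
$$O(\lambda+m+|\Gamma|+N\log^3N).$$

Since $B\le n$, each $(C_j)$ is tested for some $s$. Thus $good$ holds for all $s<n$ iff $x$ is the code of a sequence which has at most $K$ events, starts in a state and agrees with $\Gamma$. In that case the circuit outputs step $s$ of this sequence.

**Step 4: the program.** Give every wire $g$ two atoms, $g^0$ and $g^1$. The bottom of the program guesses $x$ by the rules $g^0\leftarrow not\ g^1$ and $g^1\leftarrow not\ g^0$ for its bits. The top consists of $T$ and a definite program $L$, constructed as follows.

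To obtain the digits of $s$, take the binary trie of the numerals $0,\dots,n-1$, padded to equal length. It has $O(n)$ nodes, and its leaves are the atoms $sel(t)$. Each node other than the root derives its parent and the atom for the last digit of its prefix.

An AND gate $g$ with inputs $u$ and $v$ is represented by $g^1\leftarrow u^1,v^1$, $g^0\leftarrow u^0$ and $g^0\leftarrow v^0$. OR gates are dual, NOT gates exchange the two atoms, and constants are facts. Finally, the atoms of the output wires derive $good$ and the corresponding signals.

Fix $x$ and add the fact $sel(s)$. By induction over the circuit, the least model contains exactly the correct atom for each wire. Hence Lemma 4 applies. By splitting, Step 3 and Lemma 5, a guess $x$ extends to an answer set iff it is the code of an $n_0$-model with at most $K$ events, and the extension is unique. Every such path has one code, from which it can be recovered in polynomial time. The size of the program is as stated, and all the constructions take polynomial time.

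**Step 5: the lower bound.** Take no laws, an empty history, $\lfloor N/2\rfloor$ exogenous actions and $n_0=n$. Put $U=n\lfloor N/2\rfloor\ge nN/3$. The number of $n_0$-models with at most $K$ events is at least $\sum_{i\le K}\binom Ui$.

This sum is at least $(U/K)^K$ if $K\le U/2$, and at least $2^{U/2}$ otherwise. In both cases its logarithm is $\Omega(K\log(2nN/K))$. A program of size $s$ has at most $2^s$ answer sets, and the bound follows. ∎

## References

Balduccini, M. and Gelfond, M. 2003. Diagnostic reasoning with A-Prolog. *Theory and Practice of Logic Programming* 3. arXiv:cs/0312040.

Batcher, K. E. 1968. Sorting networks and their applications. *AFIPS Spring Joint Computer Conference*.

Besin, V., Hecher, M. and Woltran, S. 2022. Body-decoupled grounding via solving: a novel approach on the ASP bottleneck. *IJCAI*.

Eiter, T. and Gottlob, G. 1995. On the computational cost of disjunctive logic programming: propositional case. *Annals of Mathematics and Artificial Intelligence* 15.

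Fages, F. 1994. Consistency of Clark's completion and existence of stable models. *Methods of Logic in Computer Science* 1.

Gurevich, Y. and Shelah, S. 1989. Nearly linear time. *Logic at Botik*.

Itai, A. and Rodeh, M. 1978. Finding a minimum circuit in a graph. *SIAM Journal on Computing* 7.

Janhunen, T. 2006. Some (in)translatability results for normal logic programs and propositional theories. *Journal of Applied Non-Classical Logics* 16.

Katz, J., Hanna, Z. and Dershowitz, N. 2005. Space-efficient bounded model checking. *DATE*. arXiv:0710.4629.

Krapivin, A., Przybocki, B. and Subercaseaux, B. 2026. The CNF encoding complexity of Boolean functions. arXiv:2611.05614.

Li, B. 2026. Semidirect sums of tensors and the matrix multiplication exponent. arXiv:2611.04175.

Lifschitz, V. and Turner, H. 1994. Splitting a logic program. *ICLP*.

Lotti, G. and Romani, F. 1983. On the asymptotic complexity of rectangular matrix multiplication. *Theoretical Computer Science* 23, 171–185.

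Nešetřil, J. and Poljak, S. 1985. On the complexity of the subgraph problem. *Commentationes Mathematicae Universitatis Carolinae* 26.

OpenAI. 2026. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math.

Pippenger, N. and Fischer, M. J. 1979. Relations among complexity measures. *Journal of the ACM* 26.

Rintanen, J. 2006. Compact representation of sets of binary constraints. *ECAI*.

Robson, J. M. 1991. An $O(T\log T)$ reduction from RAM computations to satisfiability. *Theoretical Computer Science* 82.

Son, T. C., Pontelli, E., Balduccini, M. and Schaub, T. 2023. Answer set planning: a survey. *Theory and Practice of Logic Programming* 23. arXiv:2202.05793.

Turner, H. 1997. Representing actions in logic programs and default theories: a situation calculus approach. *Journal of Logic Programming* 31.

Uhlig, D. 1974. On the synthesis of self-correcting schemes from functional elements with a small number of reliable elements. *Mathematical Notes* 15.

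Uznański, P. 2026. Rectangular matrix multiplication from polynomial products. arXiv:2610.10494.
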